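\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\LPN}{\mathsf{LPN}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}

\title{Linear Coding of Sets with a Decoder-Only Hidden Markov Prior:\\
A Square-Root Threshold under LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
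A set $S\subseteq[N]$ is to be sent in one message to a decoder who alone knows its prior $\sigma$. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein gave an efficient linear scheme for i.i.d.\ items, and asked what is possible for graphical models. We address this question for hidden Markov priors with $\poly(N)$ states and arbitrary position-dependent transitions. They capture every bounded-treewidth model over a bounded alphabet whose graph is public and whose parameters are known only to the decoder.

Suppose that $\lg 1/\sigma(S)\le h=N^\gamma$, where $0<\gamma<1$. For every fixed $\eps>0$ we give an $\F_2$-linear scheme, with shared randomness and polynomial-time decoding, that sends $(1+\eps)\lfloor 1/\gamma\rfloor h$ bits. So for $\gamma>1/2$ the encoder loses almost nothing by not knowing the prior.

Assuming that learning parity with noise (LPN) is hard, we show that the factor $\lfloor 1/\gamma\rfloor$ is optimal whenever $1/\gamma$ is not an integer. The lower bound covers \emph{every} efficient $\F_2$-linear scheme with vanishing error, and uses only two-state priors. Since about $h$ bits suffice with unbounded decoding time, the price of efficient linear coding is an integer staircase, with its first step at $h\approx\sqrt N$. Finally, under low-noise LPN, if the order of the coordinates is also hidden from the encoder, then for polynomially many states no efficient $\F_2$-linear scheme achieves a constant factor at any $\gamma<1$.
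\end{abstract}

\section{Introduction}

We consider the transmission of a set whose statistics are known only at the receiving end. The encoder holds $S\subseteq[N]$, which we identify with its indicator vector $x\in\F_2^N$. It sends a linear sketch $Ax$, where the matrix $A$ is drawn using shared randomness. The decoder knows a prior $\sigma$ and must recover $x$ in polynomial time. An encoder that knew $\sigma$ could use about $\lg 1/\sigma(x)$ bits, and we ask how close an ignorant encoder can come.

Andoni, Ghaderi, Hsu, Rubenstein and Weinstein~\cite{AGHRW} posed this problem and treated sets of i.i.d.\ items. They observed that a random matrix $A$ is essentially optimal for any prior if decoding time is unlimited. With polynomial-time decoding, their multi-level scheme comes within a factor $O(\lg\lg N)$ of the Huffman length. They left open whether competitive efficient schemes exist for dependent items, and proposed low-order graphical models as the class to study.

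Dependence creates a new difficulty. Under a product prior, each piece of uncertainty sits in one coordinate. Under a Markov prior, one random choice can control a stretch of ten coordinates or of $\sqrt N$ coordinates, and the encoder does not know which. Guarding against each of the $\lg N$ length scales separately multiplies the message length by $\lg N$.

We show that one sketch of about $h$ bits can serve all scales within a ratio of nearly $h$. Under the LPN assumption, no efficiently decodable linear sketch can do better than to pay once for each such range of scales.

\subsection{Relation to Problems in Prior Literature}

The problem is a one-way form of asymmetric communication~\cite{AM}, and a one-shot, universal form of Slepian--Wolf coding~\cite{SW}. Bauwens and Zimand~\cite{BZ} give nearly optimal universal compressors, but their decompression is not efficient. Cheng and Li~\cite{CL} give efficient protocols when the decoder knows disjoint sets of coordinates together with bounds on the number of errors in each. This is a product-type model.

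The closest work on sources with memory is that of Guruswami, Nakkiran and Sudan~\cite{GNS}. They compress $N$ symbols of a stationary, rapidly mixing hidden Markov source to its entropy plus $\eps N$, using a linear map that is \emph{designed for that source}. They cut the input into rows and decode column by column with the forward algorithm, and we borrow this idea. A related column-by-column prediction appears in the set reconciliation sketch of~\cite{LXYZ}. In our setting the map is oblivious, the source need not be stationary or mixing, and the budget may be far below $\eps N$. We know of no earlier efficient constant-competitive scheme in this setting. The paper~\cite{GNS} also shows that compressing an \emph{unknown} Markov source is as hard as LPN. In our lower bound, by contrast, the decoder is handed the exact model.

Recovering a string from hashes of nested blocks is the standard approach to document exchange~\cite{IMS,Hae}. The protocol of Irmak, Mihaylov and Suel~\cite{IMS} halves the blocks at each level and so uses logarithmically many levels. We use the same hierarchy with a much larger branching factor. To make this affordable we stagger the rows by random delays, as in packet routing~\cite{LMR}. Staggering is also used, in a deterministic form, in universal polar codes~\cite{HU}.

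\subsection{Formal Problem Setup}

We write $\lg$ for the base-$2$ logarithm. Throughout, $N$ is sufficiently large in terms of all fixed constants.

\begin{definition}
A \emph{hidden Markov prior} with $W$ states consists of a distribution $\pi$ on $[W]$ and transition kernels $P_i(z',a\mid z)$, for $i\in[N]$, $z,z'\in[W]$ and $a\in\{0,1\}$. All entries are explicitly given rationals. The prior is
\[
\sigma(x)=\sum_{z_0,\dots,z_N}\pi(z_0)\prod_{i=1}^N P_i(z_i,x_i\mid z_{i-1}).
\]
\end{definition}

The following definition extends the Huffman-type guarantee of~\cite{AGHRW} to dependent items.

\begin{definition}\label{def:scheme}
Let $\cM$ be a class of priors and let $h$ be a budget. A \emph{linear scheme} of length $m$ consists of a matrix $A\in\F_2^{m\times N}$, determined by a shared random string, and a decoder that sees this string and the prior. The scheme has \emph{error} $\delta$ if
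\[
\Pr[\Dec_\sigma(Ax)=x]\ge1-\delta
\qquad\text{for all $\sigma\in\cM$ and all $x$ with $\lg 1/\sigma(x)\le h$.}
\]
It is \emph{efficient} if $A$ can be sampled in time $\poly(N)$ and the decoder runs in time polynomial in $N$ and the description length of $\sigma$. Its \emph{competitive ratio} is $m/h$.
\end{definition}

At most $2^h$ strings have $\lg1/\sigma(x)\le h$. A random matrix with $h+\lg(1/\delta)$ rows therefore gives an inefficient scheme for every class~\cite{AGHRW}. Any superconstant additive loss beyond this is due to computation alone.

Our lower bounds use the hardness of decoding random linear codes. In the problem $\LPN(k,p)$, the input is $(G,Ge)$, where $G\in\F_2^{k\times2k}$ is uniform and $e$ has $2k$ independent Bernoulli$(p)$ entries. The task is to find $e$. This is the usual syndrome form of search LPN~\cite{BFKL}, in dimension $k$ with only $2k$ samples. We call it \emph{hard} if every probabilistic polynomial-time algorithm succeeds with probability $o(1)$ as $k\to\infty$.

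\begin{assumption}[LPN]\label{as:lpn}
$\LPN(k,p)$ is hard for every constant $p\in(0,1/2)$.
\end{assumption}

\begin{assumption}[Low-noise LPN]\label{as:low}
$\LPN(k,1/\lceil k^{1-\zeta}\rceil)$ is hard for every constant $\zeta\in(0,1)$.
\end{assumption}

The second assumption is needed only for Theorem~\ref{thm:order}.

\subsection{Our Results}

Our first result is an unconditional coding scheme.

\begin{theorem}[Main scheme; see Section~\ref{sec:main}]\label{thm:upper}
For all constants $\eps>0$ and $c\ge1$ there is a constant $C$ with the following property. Let $2C\lg^3N\le h\le N$, put $K=\lfloor h/(C\lg^3N)\rfloor$, and let $\ell$ be the least positive integer with $K^{\ell+1}\ge N$. Then hidden Markov priors with at most $N^c$ states have an efficient linear scheme of length at most $(1+\eps)\ell h$ and error $1/N$.
\end{theorem}

Thus $(1+\eps)h$ bits suffice once $h\ge 2C\sqrt N\lg^3N$. For $h=\lceil N^\gamma\rceil$ with $0<\gamma<1$, the theorem gives $\ell=\lfloor1/\gamma\rfloor$. The same bounds hold for bounded-treewidth graphical models over a bounded alphabet when the graph is public (Claim~\ref{cl:tw}).

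The factor $\ell$ comes from sending $\ell$ separate messages, and one might expect a better design to merge them. Our second result rules this out.

\begin{theorem}[Main lower bound; see Section~\ref{sec:lower}]\label{thm:lower}
Suppose Assumption~\ref{as:lpn} holds. Fix $\gamma,\eps,\delta\in(0,1)$ and an integer $1\le\ell<1/\gamma$, and let $h=\lceil N^\gamma\rceil$. No efficient linear scheme for two-state hidden Markov priors has, for all large $N$, either
\begin{enumerate}
\item[(a)] length at most $(1-\eps)\ell h$ and error $(\eps/2)^{\ell-1}/(2\ell)$; or
\item[(b)] length at most $(1-\eps)(1-\delta)\ell h/2$ and error $\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:stair}
Suppose Assumption~\ref{as:lpn} holds. Let $h=\lceil N^\gamma\rceil$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, and let $2\le W\le\poly(N)$. Among efficient linear schemes with error $o(1)$ for $W$-state hidden Markov priors, the infimum of the achievable constant competitive ratios is exactly $\lfloor1/\gamma\rfloor$.
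\end{corollary}

For example, the optimal ratio is $1$ at $h=N^{0.51}$ and $2$ at $h=N^{0.49}$. The hard priors are tree-structured, with a path of hidden bits and one observed bit attached to each. So the same staircase governs graphical models with hidden variables on public graphs of any fixed treewidth.

The scheme uses the order of the coordinates. Our last result shows that it has to.

\begin{theorem}[Hidden order; see Section~\ref{sec:order}]\label{thm:order}
Suppose Assumption~\ref{as:low} holds. Fix $\gamma\in(0,1)$ and $\alpha\ge1$, and let $h=\lceil N^\gamma\rceil$. Let $\cM$ consist of all hidden Markov priors with at most $N^6$ states, with the coordinates permuted arbitrarily. The permutation is part of the description given to the decoder. No efficient linear scheme for $\cM$ has length at most $\alpha h$ and error $1/2$ for all large $N$.
\end{theorem}

Both lower bounds use priors of Shannon entropy at most $h$ and inputs drawn from the prior. They therefore also apply to the average-case, entropy-based guarantee of~\cite{AGHRW}.

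\subsection{Technical Overview of Theorems \ref{thm:upper} and \ref{thm:lower}}

\paragraph{The scheme.}
Cut $x$ into rows of length $K$ and decode the rows in parallel, one symbol per time step. At each step the decoder can predict the next symbol of every row, so it faces a product prior. The encoder, however, does not know which steps will carry the information. We start each row after an independent random delay. The information then arrives at a nearly constant rate, and the encoder can allot the same number of bits to every step. This costs about $K$ extra bits for the time steps and about $N/K$ for restarting the model in each row, up to logarithmic factors. Balancing these costs gives the threshold $\sqrt N$.

For smaller budgets we use a $K$-ary tree of intervals. At each level the rows are the hashes of the children of a node. If the substring at a node is likely under the prior, the decoder identifies it from the node's own hash, and its row costs nothing. Every other node carries enough information to pay for restarting the model. Each level costs $(1+\eps)h$ bits.

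\paragraph{The lower bound.}
Here $A$ is arbitrary, and the prior must be chosen independently of it. Take a tree of intervals of depth $\ell$, with branching factor much larger than $h$. Along a path from the root to a leaf, the rank of the corresponding columns of $A$ drops by at most $m$ in total. If $m\le(1-\eps)\ell h$, then with constant probability a random node has almost all of its children's rank drops noticeably below $h$.

We place the prior at this node. Each of nearly $h$ random children holds a random vector that is switched on or off by a fair coin. These \emph{masks} add a uniformly random element of a subspace $Y$ to the sketch. The main lemma shows that masking erases the differences between many children: after passing to subspaces of bounded index, their column spans are \emph{exactly equal} modulo $Y$. We can then plant the columns of an LPN matrix in these children without changing the distribution of the prior. The LPN noise uses up the small remaining part of the budget.

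\subsection{Discussion and Open Problems}

\paragraph{Open questions.}
\begin{itemize}
\item Our lower bounds concern $\F_2$-linear encoders. Can a non-linear encoder beat the staircase?
\item The hard priors may generate sets with far more than $h$ elements. What is the best ratio when $S$ is also promised to be small?
\item For a fixed large error probability, Theorem~\ref{thm:lower}(b) determines the ratio only up to a constant factor. We also leave open the exact ratio when $1/\gamma$ is an integer.
\item Theorem~\ref{thm:order} uses polynomially many states. Does it hold for binary tree models whose tree is hidden?
\item The degree of the decoder's running time depends on $\eps$ and $c$. Can this dependence be removed?
\end{itemize}

\section{A Basic Scheme: Independent Symbols}\label{sec:basic}

We begin with a scheme for product priors over a polynomial-size alphabet. It hashes the symbols into buckets, decodes each bucket by exhaustive search, and repeats on what remains with geometrically fewer buckets. This pattern is familiar from sparse recovery~\cite{GLPS}.

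In this section and the next, $\eps\le1/2$ is the reciprocal of an integer. We use the following Chernoff bound. Let $L$ be a sum of independent variables in $[0,\lambda]$ with $\E L\le M$. Then, for every real $a$,
\begin{equation}\label{eq:chernoff}
\E\, e^{\eps L/(2\lambda)}\le e^{(\eps/2+\eps^2/4)M/\lambda},
\qquad
\Pr[L>(1+\eps)M+a]\le e^{-\eps^2M/(4\lambda)-\eps a/(2\lambda)}.
\end{equation}

\begin{lemma}\label{lem:product}
Let $n\le N$, $q$ and $\lambda\ge\max\{q,\lg N\}$ be positive integers, and let $g\ge0$. There is a random linear map on $(\F_2^q)^n$ with
\[
(1+6\eps)g+O(\eps^{-3}\lambda\lg^2N)
\]
output bits and the following property. Let $p_1,\dots,p_n$ be distributions on $\F_2^q$ with all probabilities at least $2^{-\lambda}$, and suppose $\sum_i\lg1/p_i(y_i)\le g$. Then a decoder given the $p_i$ recovers $y_1,\dots,y_n$ from their image with probability at least $1-N^{-8}$. Its running time is polynomial in its input length, $N$ and $2^{\lambda/\eps^3}$.
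\end{lemma}

\begin{proof}
Put $M=32\lambda/\eps^3$, $\Lambda=(1+\eps)M$ and $R=\lceil10\lg N\rceil$. There are $R$ independent rounds. Round $r$ assigns each index uniformly at random to one of
\[
B_r=\lceil\eps^{r-1}g/M\rceil+R
\]
buckets. For each bucket it sends a uniformly random linear hash, of $\Lambda+R$ bits, of the symbols in that bucket. Since $\Lambda+R\le(1+2\eps)M$, the total length is at most
\[
\Big(\frac{g}{(1-\eps)M}+R(R+1)\Big)(1+2\eps)M\le(1+6\eps)g+O(M\lg^2N).
\]

The decoder processes the rounds in order. In each bucket it subtracts the contribution of the symbols already recovered. It then lists all assignments to the remaining symbols that have product probability at least $2^{-\Lambda}$, and accepts an assignment whose hash matches. The list is built one symbol at a time, with at most $2^\Lambda$ partial assignments at each stage. The probability that a wrong assignment ever matches is at most $RN2^{-R}$.

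It remains to analyze the process without wrong matches. Give index $i$ the weight $\lg1/p_i(y_i)\in[0,\lambda]$. The \emph{load} $L_b$ of a bucket $b$ is the total weight of its unrecovered indices. The bucket is decoded exactly when $L_b\le\Lambda$.

We maintain the invariant that the unrecovered weight before round $r$ is at most $B_rM$. This holds for $r=1$. Suppose it holds for $r$, so that $\E L_b\le M$. Let $O_b=L_b\mathbf 1[L_b>\Lambda]$ and $\vartheta=\eps^2/16$. By~\eqref{eq:chernoff},
\[
\E\,e^{\vartheta O_b/\lambda}
\le1+e^{-(\eps/2-\vartheta)\Lambda/\lambda}\,\E\,e^{\eps L_b/(2\lambda)}
\le1+e^{(\vartheta(1+\eps)-\eps^2/4)M/\lambda}\le2.
\]
Loads formed by independently thrown weighted balls are negatively associated~\cite{DR}. This implies that $\E\prod_bf(L_b)\le\prod_b\E f(L_b)$ for every nonnegative nondecreasing $f$. Hence
\[
\Pr\Big[\sum_bO_b>\eps B_rM\Big]\le2^{B_r}e^{-\vartheta\eps B_rM/\lambda}=2^{B_r}e^{-2B_r}\le2^{-R}.
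\]
As $\eps B_r\le B_{r+1}$, the invariant persists except with probability $2^{-R}$.

While the invariant holds, a fixed index survives a round only if the other indices in its bucket weigh more than $\Lambda-\lambda$. By~\eqref{eq:chernoff} with $a=-\lambda$, this has probability at most $e^{-8/\eps+\eps/2}\le1/2$. The total failure probability is therefore at most $(RN+R+N)2^{-R}\le N^{-8}$.
\end{proof}

\section{Main Result: An $\ell(1+\eps)$-competitive Coding Scheme}\label{sec:main}

In this section we prove Theorem~\ref{thm:upper}. We obtain length $(1+O(\eps))\ell h$, and the theorem follows by rescaling $\eps$.

\subsection{One level: staggered streams}

A \emph{stream} is a sequence of $K$ symbols from $\F_2^q$. A \emph{predictor} is a polynomial-time procedure that maps a prefix of a stream to a distribution on the next symbol. Its \emph{loss} on $(y_1,\dots,y_K)$ is $\sum_t\lg1/p(y_t\mid y_{<t})$.

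\begin{lemma}\label{lem:streams}
Let $n,K\le N$, $q=O(\lg N)$ and $g\le\poly(N)$, and let $\eps$ be fixed. There is a random linear map on $n$ streams with
\[
(1+O(\eps))g+O_\eps(K\lg^3N)
\]
output bits and the following property. If the decoder has a predictor for each stream, and the losses sum to at most $g$, then it recovers all the streams in polynomial time with probability at least $1-N^{-6}$.
\end{lemma}

\begin{proof}
Replace each predicted distribution $p$ by $(1-N^{-2})p+N^{-2}2^{-q}$. All probabilities are now at least $2^{-\lambda}$, where $\lambda=q+\lceil2\lg N\rceil$. There are at most $N^2$ symbols, so the total loss is at most $g+2$.

Let $D=K/\eps$. Give stream $j$ an independent uniform delay $d_j\in\{0,\dots,D-1\}$, and schedule its $t$-th symbol at time $d_j+t$. There are fewer than $(1+\eps)D$ time steps. For each step, encode the symbols scheduled there by an independent copy of Lemma~\ref{lem:product}, with budget
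\[
g'=(1+\eps)\frac{g+2}{D}+\frac{20\lambda\lg N}{\eps}.
\]
Summing the lengths over all steps gives the stated bound.

The loss of a symbol given its true prefix is a fixed number in $[0,\lambda]$, which does not depend on the delays. A given step receives at most one symbol from each stream, and it receives each particular symbol with probability at most $1/D$. Its total loss is thus a sum of independent variables in $[0,\lambda]$ with mean at most $(g+2)/D$. By~\eqref{eq:chernoff}, this loss exceeds $g'$ with probability at most $N^{-10}$.

The decoder proceeds in order of time. If all earlier steps were decoded correctly, it knows the true prefix of every stream, and so can compute the distributions that Lemma~\ref{lem:product} requires. A union bound over the $O(N/\eps)$ steps completes the proof.
\end{proof}

\subsection{Description and Analysis of the Multi-level Scheme}

We may assume $W=\lfloor N^c\rfloor$, by adding unused states. Pad $x$ with zeros to length $K^{\ell+1}$, and extend the prior to emit these zeros deterministically. Arrange the coordinates in a complete $K$-ary tree of intervals, whose leaves are the single coordinates at depth $\ell+1$. By the choice of $\ell$, each depth $j\le\ell$ has at most $N$ nodes.

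For an interval $I$, let $\sigma_I$ be the distribution of the output on $I$ when the state just before $I$ is \emph{uniform} on $[W]$. Put
\[
b=\lceil(\lg W)/\eps\rceil,\qquad q=b+\lceil5\lg N\rceil,\qquad
\mathcal L_I=\{u\in\F_2^I:\sigma_I(u)\ge2^{-b}\}.
\]
The list $\mathcal L_I$ has at most $2^b=\poly(N)$ elements. The decoder can build it one coordinate at a time, by keeping the prefixes of probability at least $2^{-b}$. These probabilities are computed by the forward algorithm.

Each node $I$ at depths $1,\dots,\ell$ gets an independent uniformly random linear map $f_I:\F_2^I\to\F_2^q$. For a leaf $I$ we set $f_I(a)=(a,0,\dots,0)$. The \emph{stream of $I$} is the sequence of hashes $f_{I'}(x_{I'})$ of its $K$ children $I'$, from left to right.

\begin{algorithm}[h]
\caption{$\Enc$ for the multi-level scheme}
\begin{enumerate}
\item Send $f_I(x_I)$ for the $K$ nodes $I$ at depth $1$.
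\item For $j=1,\dots,\ell$, encode the streams of the nodes at depth $j$ by an independent copy of Lemma~\ref{lem:streams}, with $g=h/(1-\eps)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\Dec_\sigma$ for the multi-level scheme}
\begin{enumerate}
\item For $j=1,\dots,\ell$, given the hashes at depth $j$:
\begin{enumerate}
\item If the hash of a node $I$ equals $f_I(u)$ for some $u\in\mathcal L_I$, predict with certainty the stream that $u$ would produce.
\item For every other node $I$, predict using the conditional distributions of the stream produced by a random $u\sim\sigma_I$.
\item Run the decoder of Lemma~\ref{lem:streams} to obtain the hashes at depth $j+1$.
\end{enumerate}
\item Read $x$ from the hashes of the leaves.
\end{enumerate}
\end{algorithm}

Let $\cost(I)=\lg1/\sigma_I(x_I)$. Call $I$ \emph{light} if $\cost(I)\le b$, that is, if $x_I\in\mathcal L_I$. Call it \emph{heavy} otherwise.

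\begin{claim}\label{cl:heavy}
If $\lg1/\sigma(x)\le h$, then the costs of the heavy nodes at any one depth sum to at most $h/(1-\eps)$.
\end{claim}

\begin{proof}
Let $w_I\le1$ be the largest probability of emitting $x_I$ on $I$, over all choices of the state just before $I$. The nodes at one depth partition the coordinates. Conditioning on the states at their boundaries, from left to right, gives $\sigma(x)\le\prod_Iw_I$. Hence $\sum_I\lg1/w_I\le h$.

We also have $\sigma_I(x_I)\ge w_I/W$. For a heavy node, $\lg W\le\eps b<\eps\cost(I)$, and therefore
\[
\lg1/w_I\ge\cost(I)-\lg W\ge(1-\eps)\cost(I).
\]
Summing over the heavy nodes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The encoder is linear and does not depend on $\sigma$. Its length is
\[
Kq+\ell\big((1+O(\eps))h+O_{\eps,c}(K\lg^3N)\big),
\]
which is $(1+O(\eps))\ell h$ when $C$ is large enough.

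There are at most $2N$ nodes at depths $1,\dots,\ell$. So, except with probability $2N2^{b-q}\le2N^{-4}$, no such node $I$ has a string $u\in\mathcal L_I\setminus\{x_I\}$ with $f_I(u)=f_I(x_I)$. Fix hash functions with this property, and suppose the hashes at depth $j$ have been recovered.

Step (a) then applies exactly to the light nodes. It finds $u=x_I$, so its predictor has loss zero. For a heavy node, the chain rule shows that the loss in step (b) is
\[
\lg\frac1{\Pr_{u\sim\sigma_I}[\,u\text{ produces the same stream as }x_I\,]}\le\cost(I).
\]
By Claim~\ref{cl:heavy}, the total loss is at most $g$. The streams and predictors are determined by $x$, $\sigma$ and the hash functions, so they are independent of the randomness of Lemma~\ref{lem:streams}. The next depth is therefore recovered except with probability $N^{-6}$. The total error is at most $2N^{-4}+\ell N^{-6}\le1/N$.

Finally, the predictor in step (b) runs in polynomial time. Because the hashes are linear, the pair consisting of the hidden state and the hash of the part of the current child read so far is a Markov chain. It has $W2^q=\poly(N)$ states. The forward algorithm on this chain computes the required conditional distributions exactly.
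\end{proof}

\section{Lower Bound for Linear Schemes}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. For a set $I$ of coordinates, let $U_I\subseteq\F_2^m$ be the span of the columns of $A$ indexed by $I$. If $v$ is a uniformly random vector supported on $I$, then $Av$ is uniform on $U_I$.

\subsection{Planting an LPN instance}

The following lemma turns an LPN instance into part of a sketch. It rests on resampling vectors with prescribed images, a common device in lattice reductions~\cite{GPV}.

\begin{lemma}\label{lem:plant}
Let $m\le k$, and let $Y\subseteq X\subseteq\F_2^m$ be subspaces. Let $u_1,u_2,\dots$ be vectors whose images under $A$ span $Y$. Let $E_1,\dots,E_{2k}\subseteq\F_2^N$ be subspaces such that $AE_a+Y=X$ for every $a$.

Given these data and $(G,Ge)$, with $G\in\F_2^{k\times2k}$ uniform, one can sample $(v_1,\dots,v_{2k},w)$ in polynomial time with the following distribution, for every fixed $e$. The $v_a$ are independent and uniform on $E_a$, and
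\[
w=A\Big(\sum_ae_av_a+\sum_if_iu_i\Big)
\]
for independent uniform bits $f_i$.
\end{lemma}

\begin{proof}
Let $r=\dim X-\dim Y\le k$, and choose a linear surjection $\phi:X\to\F_2^r$ with kernel $Y$. Let $G'$ consist of the first $r$ rows of $G$. The map $\phi\circ A$ takes each $E_a$ onto $\F_2^r$. Choose $v_a$ uniformly among the vectors of $E_a$ that map to column $a$ of $G'$. These columns are independent and uniform, so the $v_a$ have the required distribution.

Choose $w$ uniformly from $\phi^{-1}(G'e)$. This is the coset of $Y$ that contains $A\sum_ae_av_a$. Since $A\sum_if_iu_i$ is uniform on $Y$, the vector $w$ also has the required distribution.
\end{proof}

\subsection{The hard priors}

Fix a scheme as in Theorem~\ref{thm:lower}, and put $\eta=\eps/2$ and $k=\ell h\ge m$. Let $n=\lfloor(N/\lceil\lg^2N\rceil)^{1/\ell}\rfloor$. Since $\ell<1/\gamma$, we have $h=o(n)$. On an initial segment of $[N]$, build a complete $n$-ary tree of intervals of depth $\ell$, with leaves of length $\lceil\lg^2N\rceil$.

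Define
\[
D=\lceil\lg(8/\eta)\rceil,\quad \kappa=2^{-D}\eta/32,\quad
t_1=\lfloor(1-\eta/2)h\rfloor,\quad t_2=\lfloor\eta h/8\rfloor,\quad t_3=\lceil4k/\kappa\rceil.
\]
Since $t_3=O(h)$, there is a rational constant $p\in(0,1/2)$ with $t_3H_2(p)\le\eta h/8$, where $H_2$ is the binary entropy function.

We draw a prior $\sigma$ at random, independently of $A$. Choose a uniform depth in $\{0,\dots,\ell-1\}$ and a uniform node $J$ at that depth. Choose a uniformly random sequence $I_1,I_2,\dots$ of $t_1+t_2+t_3$ distinct children of $J$, which we call \emph{blocks}. For each block choose a uniform vector $v_i$ supported on $I_i$. The prior $\sigma$ is the distribution of
\[
x=\sum_ie_iv_i,
\]
where the bits $e_i$ are independent. They are uniform for the first $t_1+t_2$ blocks, called \emph{masks}. They are Bernoulli$(p)$ for the last $t_3$ blocks, called \emph{noisy} blocks.

This is a two-state hidden Markov prior: its state is the bit $e_i$ of the current block. Its entropy is at most $(1-\eta/4)h$. Also, $\lg1/\sigma(x)$ is at most $t_1+t_2$ plus the information content of the noisy bits. By Chebyshev's inequality, this sum is at most $h$ with probability $1-o(1)$. A scheme with error $\delta$ therefore recovers $x\sim\sigma$ with probability at least $1-\delta-o(1)$.

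\subsection{Masking equalizes the children of a thin node}

The \emph{drop} of a child $I$ of $J$ is $\dim U_J-\dim U_I$.

\begin{definition}
A node $J$ is \emph{thin} for $A$ if it has a nonempty set $\cF$ of children whose drops are all at most $(\beta-\eta)h$, where $\beta=|\cF|/n$.
\end{definition}

Such a set, if it exists, can be found by sorting the children by their drops. If $J$ is not thin, then a uniformly random child $I$ satisfies
\begin{equation}\label{eq:notthin}
\Pr[\text{the drop of $I$ is at most }uh]<u+\eta\qquad\text{for all }u\ge0.
\end{equation}
Otherwise the children with drop at most $uh$ would form a suitable set $\cF$.

\begin{lemma}\label{lem:equal}
Fix $A$ and a thin node $J$. With probability $1-o(1)$ over the masks, a polynomial-time algorithm, given $A$ and the masks, finds subspaces $Y\subseteq X\subseteq\F_2^m$ with the following properties. The space $Y$ is spanned by the images $Av_i$ of a known subset of the masks. At least $\eta n/16$ children $I$ of $J$ satisfy
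\begin{equation}\label{eq:good}
(U_I\cap X)+Y=X\qquad\text{and}\qquad\dim U_I-\dim(U_I\cap X)\le D.
\end{equation}
The $o(1)$ term is uniform in $A$ and $J$.
\end{lemma}

\begin{proof}
Let $\cF$ and $\beta$ witness that $J$ is thin, and write $g_i=Av_i$. For $T\subseteq\F_2^m$ define
\[
\nu(T)=\frac1n\sum_{I\in\cF}\frac{|U_I\cap T|}{|U_I|}.
\]
This is a measure on $U_J$ of total mass $\beta$. We reveal the pairs $(I_i,v_i)$ one at a time. Only $O(h)=o(n)$ children are ever used, so for every set $T$ determined by the past,
\begin{equation}\label{eq:hit}
\Pr[I_i\in\cF\text{ and }g_i\in T\mid\text{past}]\ge\nu(T)-o(1).
\end{equation}

\emph{An absorption bound.} Consider a run of $t=\Theta(h)$ consecutive masks. Let $V\subseteq V^*$ be subspaces determined before the run, with $\dim V^*-\dim V\le r$. Let $Z$ be the span of those $g_i$ in the run for which $I_i\in\cF$ and $g_i\in V^*$. We claim that for each constant $\xi>0$, with probability $1-e^{-\Omega(h)}$,
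\begin{equation}\label{eq:absorb}
\nu\big(V^*\setminus(V+Z)\big)\le r/t+\xi.
\end{equation}
To see this, add the generators of $Z$ to $V$ as they appear. The space grows at most $r$ times. By the Azuma--Hoeffding inequality, the conditional probabilities of growth sum to at most $r+\xi t/2$, except with probability $e^{-\Omega(h)}$. The current space always lies inside $V+Z$. So by~\eqref{eq:hit}, each of these $t$ probabilities is at least the left side of~\eqref{eq:absorb} minus $o(1)$. This proves the claim.

\emph{First stage: reducing to bounded codimension.} Let $Z_1$ be the span of the $g_i$ with $i\le t_1$ and $I_i\in\cF$. For each $I\in\cF$, apply~\eqref{eq:absorb} with $V=U_I$, $V^*=U_J$, $r=(\beta-\eta)h$ and $\xi=\eta/8$. We have $(\beta-\eta)/(1-\eta/2)\le\beta-\eta/2$. A union bound therefore shows that, with probability $1-o(1)$,
\[
\nu(U_I+Z_1)\ge\beta-(\beta-\eta/2)-\eta/8-o(1)\ge\eta/4\qquad\text{for all }I\in\cF.
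\]
Let $X_0$ be a space of \emph{minimum dimension} among the spaces $U_I+Z_1$ with $I\in\cF$. Put
\[
U'_I=U_I\cap X_0,\qquad d_I=\dim U_I-\dim U'_I,\qquad \cF'=\{I\in\cF:d_I\le D\}.
\]
Since $\frac1n\sum_{I\in\cF}2^{-d_I}=\nu(X_0)\ge\eta/4$ and $2^{-D}\le\eta/8$, we get $|\cF'|\ge\eta n/8$. For $I\in\cF'$, the space $U'_I+Z_1$ lies in $X_0$, and minimality gives
\[
\dim(U'_I+Z_1)\ge\dim(U_I+Z_1)-d_I\ge\dim X_0-D.
\]

\emph{Second stage: exact equality.} Let $Z_2$ be the span of those $g_i$, among the next $t_2$ masks, for which $I_i\in\cF$ and $g_i\in X_0$. Put $Y=Z_1+Z_2\subseteq X_0$. For each $I\in\cF'$, apply~\eqref{eq:absorb} with $V=U'_I+Z_1$, $V^*=X_0$ and $r=D$. Here $r/t_2=o(1)$, so with probability $1-o(1)$,
\[
\nu\big(X_0\setminus(U'_I+Y)\big)\le2^{-D-1}\eta/16\qquad\text{for all }I\in\cF'.
\]
Let $X$ be a space of minimum dimension among the spaces $U'_I+Y$ with $I\in\cF'$. Then $Y\subseteq X\subseteq X_0$.

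Suppose $I\in\cF'$ and $U'_I\not\subseteq X$. At least half of $U'_I$ then lies outside $X$, so $I$ contributes at least $2^{-D-1}/n$ to $\nu(X_0\setminus X)$. Hence there are at most $\eta n/16$ such children.

Each of the remaining children in $\cF'$, of which there are at least $\eta n/16$, has $U'_I\subseteq X\subseteq X_0$. It follows that $U_I\cap X=U'_I$ and $U'_I+Y\subseteq X$. By the minimality of $\dim X$, this inclusion is an equality, which gives~\eqref{eq:good}. Every step of the construction uses only linear algebra.
\end{proof}

\subsection{The reduction}

Let $\tau$ be the probability, over $A$ and $J$, that $J$ is thin for $A$.

\begin{lemma}\label{lem:reduction}
If the scheme has error $\delta$, then a probabilistic polynomial-time algorithm solves $\LPN(k,p)$ with probability at least $\tau-\delta-o(1)$.
\end{lemma}

\begin{proof}
Sample the shared randomness of the scheme, and sample the prior as above. Abort unless $J$ is thin and the algorithm of Lemma~\ref{lem:equal} succeeds.

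Call a noisy block $i$ \emph{usable} if $I_i$ satisfies~\eqref{eq:good} and $Av_i\in X$. Given the past, each noisy block is usable with probability at least $2^{-D}\eta/16-o(1)\ge\kappa$. As $t_3\ge4k/\kappa$, at least $2k$ blocks are usable with probability $1-o(1)$. Abort if this fails. Otherwise let $T$ consist of the first $2k$ usable blocks. Overall, we avoid aborting with probability at least $\tau-o(1)$.

Condition on the shared randomness, all the intervals $I_i$, the set $T$, and the vectors $v_i$ with $i\notin T$. The vectors $v_i$ with $i\in T$ are then independent, and $v_i$ is uniform on
\[
E_i=\{v\text{ supported on }I_i:Av\in X\}.
\]
By~\eqref{eq:good}, $AE_i+Y=X$. Apply Lemma~\ref{lem:plant} to the LPN input $(G,Ge)$, taking the masks that generate $Y$ as the vectors $u_i$. Replace the vectors $v_i$, $i\in T$, by those that the lemma produces. This does not change the joint distribution of the prior and the shared randomness.

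The lemma also produces $w$, the combined contribution to the sketch of the blocks in $T$ and the generating masks. In this contribution the bits of the blocks in $T$ are the unknown LPN noise $e$. Sample the bits of all other blocks, add their contributions to $w$, and run the decoder on the result. Output the vector that records which blocks of $T$ are nonzero in the decoded string.

On the event that we do not abort, the decoder's input and the vector $e$ have exactly the joint distribution that they have in a real execution on $x\sim\sigma$. In a real execution the decoder errs with probability at most $\delta+o(1)$. Some $v_i$ is zero with probability at most $N2^{-\lg^2N}=o(1)$. If neither event occurs, the output is $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:reduction} and Assumption~\ref{as:lpn}, it suffices to show that $\tau$ exceeds the error of the scheme by a positive constant.

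Fix $A$, and let $J_0\supset J_1\supset\dots\supset J_\ell$ be a uniformly random path from the root to a leaf. The $\ell$ drops along the path sum to at most $m$. Let $\tau_j$ be the probability that $J_j$ is thin. Then $\tau$ is the expectation over $A$ of $\frac1\ell\sum_{j<\ell}\tau_j$.

(a) Let $a_j$ be the probability that the first $j$ drops all exceed $(1-\eps)h$. Then $a_0=1$. Since $m\le(1-\eps)\ell h$, we also have $a_\ell=0$. Applying~\eqref{eq:notthin} with $u=1-2\eta=1-\eps$ gives $a_{j+1}\ge\eta(a_j-\tau_j)$. Therefore
\[
1=a_0\le\sum_{j<\ell}\eta^{-j}\tau_j\le\eta^{1-\ell}\sum_{j<\ell}\tau_j.
\]
Thus $\tau\ge\eta^{\ell-1}/\ell$, which is twice the permitted error.

(b) By~\eqref{eq:notthin}, the expected drop below a node that is not thin is at least
\[
h\int_0^{1-\eta}(1-\eta-u)\,du=(1-\eta)^2h/2.
\]
Summing along the path and averaging over $A$ gives $m\ge(1-\tau)(1-\eta)^2\ell h/2$. Hence
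\[
1-\tau\le(1-\delta)\frac{1-\eps}{(1-\eps/2)^2}.
\]
The last fraction is a constant below $1$, so $\tau-\delta$ is at least a positive constant.
\end{proof}

Corollary~\ref{cor:stair} follows from Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(a) with $\ell=\lfloor1/\gamma\rfloor$.

\section{Lower Bound When the Order Is Hidden}\label{sec:order}

When the prior may group the coordinates arbitrarily, the masks spread evenly over the columns of $A$. A small branching factor then suffices, and the number of scales can be any constant.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Suppose such a scheme exists. Put $k=\lceil\alpha h\rceil$ and $\Gamma=\lceil2000\alpha\rceil$. Choose a constant $\zeta>0$ with $3\zeta<\gamma$ and $3\zeta\Gamma<1-\gamma$, and set
\[
p=1/\lceil k^{1-\zeta}\rceil,\quad B=\lceil N^{3\zeta}\rceil,\quad
\theta=2\lceil2\lg N\rceil,\quad d=\lfloor h/(2\theta B)\rfloor,\quad t=\lceil4k/B\rceil.
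\]
Let $s_0\in[10k,11k]$ be a multiple of $d$, and let $s_j=s_0B^j$. Then $s_\Gamma\le N$.

\emph{The prior.} Choose $j$ uniformly from $\{0,\dots,\Gamma-1\}$, and choose a uniformly random set $T\subseteq[N]$ of size $s_{j+1}$. Split $T$ at random into $B$ \emph{groups} $T_1,\dots,T_B$ of size $s_j$. Split each group at random into $d$ \emph{cells} of equal size. On each cell choose $\theta$ uniformly random vectors, called \emph{masks}. On each group choose $t$ uniformly random vectors, called \emph{list vectors}.

The string $x$ is a linear combination of all these vectors. The masks have independent uniform coefficients. The list vectors have independent Bernoulli$(p)$ coefficients, conditioned on at most one being nonzero in each group. This conditioning changes the distribution by at most $B(tp)^2=O(k^{2\zeta}/B)=o(1)$ in total variation.

Read the coordinates group by group and cell by cell. The state need only record $\theta$ bits and one list choice, so $2^\theta(t+1)\le N^6$ states suffice. Every $x$ in the support has $\lg1/\sigma(x)\le\theta dB+O(B\lg N)\le h$.

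\emph{Many groups have small drop.} Let $\varrho(s)\in[0,m]$ be the expected rank of $s$ random distinct columns of $A$. For each $b\in[B]$,
\[
\E[\dim U_T-\dim U_{T_b}]=\frac1\Gamma\sum_{j<\Gamma}\big(\varrho(s_{j+1})-\varrho(s_j)\big)\le\frac m\Gamma\le\frac h{2000}.
\]
Call group $b$ \emph{good} if $\dim U_T-\dim U_{T_b}\le h/100$. By two applications of Markov's inequality, at least half of the groups are good with probability at least $0.9$.

\emph{The masks cover the drop.} Let $Y$ be the span of the images of all the masks. We show that, with probability $1-o(1)$, every good group satisfies $U_{T_b}+Y=U_T$.

Fix $A$, $T$ and a good group $T_b$. Choose a set $Q\subseteq T\setminus T_b$ of at most $h/100$ coordinates whose columns, together with $U_{T_b}$, span $U_T$. The partition of $T\setminus T_b$ into its $(B-1)d\ge h/(4\theta)$ cells is still uniformly random. A given cell therefore contains at least $\theta/2$ elements of $Q$ with probability at most
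\[
\binom{|Q|}{\theta/2}\Big(\frac{4\theta}h\Big)^{\theta/2}\le(2e/25)^{\theta/2}\le2^{-\theta}.
\]
Assume that no cell does.

If $U_{T_b}+Y\ne U_T$, then some nonzero linear functional on $U_T$ vanishes on both $U_{T_b}$ and $Y$. A functional that vanishes on $U_{T_b}$ is determined by its values on the columns in $Q$. Define its \emph{support} to be the set of cells containing a column on which it is nonzero. At most $2^{a\theta/2}$ such functionals have a given support of $a$ cells. Each of them vanishes on $Y$ with probability $2^{-a\theta}$. So $U_{T_b}+Y\ne U_T$ has probability at most $(1+2^{-\theta/2})^{dB}-1=O(h/N^2)$. Adding the probability $dB2^{-\theta}$ of an overfull cell, and summing over the $B\le h$ groups, gives $o(1)$.

\emph{The reduction.} With probability $0.9-o(1)$, the good groups contain at least $2k$ list vectors and all satisfy $U_{T_b}+Y=U_T$. Abort if this fails. Otherwise apply Lemma~\ref{lem:plant} to $2k$ of these list vectors, with $X=U_T$ and with all the masks as the $u_i$. For a list vector in group $b$, the space $E_a$ consists of all vectors supported on $T_b$. Sample the remaining list coefficients independently, add their contributions to the sketch, and run the decoder.

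Up to total variation $o(1)$, this simulates a real execution in which the coefficients of the chosen list vectors are the LPN noise. Since $s_j\ge10k$, with probability $1-o(1)$ the list vectors are linearly independent modulo the span of the masks. In that case $x$ determines their coefficients by linear algebra. We thus solve $\LPN(k,p)$ with probability at least $0.9-1/2-o(1)$, contradicting Assumption~\ref{as:low}.
\end{proof}

\appendix

\section{Connections Between Different Classes of Priors}

We first show that Theorem~\ref{thm:upper} covers graphical models on a public graph of bounded treewidth. The argument is the standard comparison of pathwidth with treewidth~\cite{KS}.

\begin{claim}\label{cl:tw}
Let $\mathcal G$ be a public graph of constant treewidth on $\poly(N)$ variables over a constant-size alphabet. Suppose that $N$ of the variables are observed bits and the rest are hidden. Then the bounds of Theorem~\ref{thm:upper} hold for the class of observed marginals of distributions that factor over the cliques of $\mathcal G$. The factors are nonnegative and rational, and are known only to the decoder.
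\end{claim}

\begin{proof}
Let $w$ be the treewidth. Every subgraph of $\mathcal G$ has a set of at most $w+1$ vertices whose removal leaves components of at most half the size. Such a set can be found by exhaustive search. Order the vertices by listing this separator first, and then recursively listing the components one after another. The order depends only on $\mathcal G$, so the encoder can compute it.

Call a vertex in a prefix of the order \emph{active} if it has a neighbor outside the prefix. All active vertices lie in the separators along one branch of the recursion, so there are $O(w\lg N)$ of them. Given their values, the later variables are independent of the rest of the prefix. These values therefore form the state of a Markov chain with $\poly(N)$ states. The decoder computes its transition probabilities by dynamic programming along the order. Merging the steps at hidden variables into neighboring steps gives a hidden Markov prior of length $N$.
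\end{proof}

Side information held by the decoder can also be expressed as a prior. The next claim treats document exchange in which pieces of the decoder's file may be moved and copied freely. For this task the hierarchy of~\cite{IMS} uses $O(k\lg N\lg(N/k))$ bits.

\begin{claim}
Fix $\gamma\in(0,1)$, and let $k\ge N^\gamma$. Suppose the decoder holds a string $y$ of length $\poly(N)$. Suppose that $x\in\F_2^N$ is a concatenation of at most $k$ pieces, each a single bit or a substring of $y$. Then $x$ can be recovered in polynomial time, with error $1/N$, from a linear sketch of $O(k\lg N)$ bits that does not depend on $y$.
\end{claim}

\begin{proof}
Append $01$ to $y$, and let the state be a position in the resulting string, whose length we call $W$. At each step, jump to a uniformly random position with probability $1/N$, and otherwise advance cyclically by one. Emit the bit at the new position. Then
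\[
\sigma(x)\ge(NW)^{-k}(1-1/N)^N\ge(NW)^{-k}/4.
\]
Let $h=\lceil k\lg(NW)\rceil+2$. If $h>N$, send $x$ itself. Otherwise apply Theorem~\ref{thm:upper}, in which $\ell\le\lfloor1/\gamma\rfloor$.
\end{proof}

\end{document}
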